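\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\xhdr}[1]{\medskip\noindent\textbf{#1.}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Wh}{\widehat{W}}
\newcommand{\Dec}{\mathrm{Decide}}
\newcommand{\MAE}{\mathrm{MAE}}

\title{Minimax Regret of Learning to Decide under Human-Alignment\\ for Every Distribution of Confidence Values}
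\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decision maker assisted by an AI model has to learn from experience how to combine the model's confidence with their own. Corvelo Benz, Straitouri and Gomez-Rodriguez recently showed that, if the two confidences are perfectly aligned, this can be done with expected regret $\Ocal(\sqrt{|\Hcal|\cdot T\log T})$, where $\Hcal$ is the set of human confidence values. They left open whether monotonicity in the human confidence allows faster learning, and whether alignment helps when the label is observed only after a positive decision. In this paper, we answer both questions by determining the minimax regret, up to constant factors, for \emph{every} joint distribution $P$ of human and AI confidence. We first show that any learner suffers regret $\Omega(W_P(T))$, where $W_P(T)$ is an explicit quantity that we call the width of $P$. We then give polynomial-time algorithms that attain regret $\Ocal(W_P(T))$, under both full and partial feedback, without knowing $P$ or $T$. If the two confidences are independent, affiliated, or conditionally independent given the label, the regret is $\Ocal(\sqrt T)$, with no logarithmic factor and no dependence on the number of confidence values, which may be infinite. Over all distributions, the minimax regret is $\Theta(\min\{T,\sqrt{|\Hcal|\cdot T},\sqrt{|\Bcal|\cdot T}\})$, where $\Bcal$ is the set of AI confidence values. Our guarantees degrade linearly with the maximum alignment error.
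\end{abstract}

\section{Introduction}
\label{sec:intro}

An AI prediction helps a human expert only if the expert knows when to act on it. \citet{corvelo2023} showed that a calibrated confidence value does not always make this easy, and proposed that the AI confidence be \emph{aligned} with the expert's own: the probability of a positive label should be nondecreasing in both.

\citet{corvelo2026} asked how alignment affects the cost of learning to decide over $T$ interactions. Let $\Hcal$ and $\Bcal$ be the sets of human and AI confidence values. They proved a regret lower bound of $\Omega(\sqrt{|\Hcal|\cdot|\Bcal|\cdot T})$ without alignment, and an upper bound of $\Ocal(\sqrt{|\Hcal|\cdot T\log T})$ under perfect alignment. They also stated a bound of $\Ocal(\sqrt{T\log T})$ for $\sqrt{|\Hcal|}=\Ocal(\log T)$ and countable $\Bcal$.

Their algorithm learns a separate threshold for each human confidence value, so it uses monotonicity in the AI confidence only. It also needs to see every label. They raised both points as open problems. In this paper, we settle both and identify the quantity that governs the regret.

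\xhdr{Our contributions}
We first associate with each joint distribution $P$ of human and AI confidence a width $W_P(T)$. It measures how much probability can be spread over groups of instances that the human and the AI model rank in opposite orders. We show that, under perfect alignment, any learner has worst-case regret $\Omega(W_P(T))$, even if it knows $P$ and sees every label (Theorem~\ref{th:lower}). Our main result is a matching upper bound of $\Ocal(W_P(T))$ for all $P$ and $T$ simultaneously. It holds under full feedback (Theorem~\ref{th:full}) and also when labels are seen only after positive decisions (Theorem~\ref{th:partial}). The constants depend only on the utility function. This has the following consequences (Corollary~\ref{cor:rates}).
\begin{enumerate}[label=\alph*)]
\item The regret is $\Ocal(\sqrt T)$, whatever $\Hcal$ and $\Bcal$ are, if the two confidences are independent, affiliated, or conditionally independent given the label. Already for independent confidences, the algorithm of \citet{corvelo2026} can suffer regret $\Omega(\sqrt{|\Hcal|\cdot T})$ (Proposition~\ref{prop:separate}).
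\item Over all distributions, the minimax regret is $\Theta(\min\{T,\sqrt{|\Hcal|\cdot T},\sqrt{|\Bcal|\cdot T}\})$ under either kind of feedback. This improves their first upper bound. It also shows that their second cannot hold with a constant independent of $|\Hcal|$.
\end{enumerate}
Finally, under imperfect alignment, our bounds increase by $\Ocal(\MAE\cdot T)$, where $\MAE$ is the maximum alignment error (Appendix~\ref{app:imperfect}).

\xhdr{Further related work}
Our results draw on the literature on monotone classification, isotonic regression, and learning with partial feedback.

Monotone policies on $\Hcal\times\Bcal$ have VC dimension $\min\{|\Hcal|,|\Bcal|\}$, so the full-feedback upper bound in b) also follows from classical VC theory \citep{devroye1996}. For continuous covariates, monotone rules have been analyzed through entropy bounds under conditions on the density \citep{devroye1996,mbakop2021,kitagawa2021}. In the plane, such bounds give an error of order $\log n/\sqrt n$ from $n$ samples \citep[Remark~2.4]{han2021}, and hence regret $\Ocal(\sqrt T\log T)$. Uniform deviation bounds cannot remove the logarithm: even for the uniform distribution, the deviation over monotone sets has order $(\log n)^{3/4}/\sqrt n$ \citep{rhee1988,leighton1989}. We are not aware of an earlier constant-factor characterization of the decision regret for every distribution.

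We borrow several ideas from shape-constrained inference. Perturbing a monotone function on incomparable sets is a standard route to lower bounds \citep{chatterjee2018,han2019}. Estimators based on rectangles are due to \citet{fokianos2020} and \citet{deng2020}. Closest to our rule is the method of \citet{muller2023}, who test whether a monotone function exceeds a threshold by summing responses over nearest lower neighbors, and obtain optimal power up to polylogarithmic factors. Additive scale-dependent corrections in multiscale tests go back to \citet{dumbgen2001}. Our width is a finite-sample relative of the variational formula of \citet{deuschel1995} for longest monotone subsequences. The main new ingredient here is to choose neighbors along the level curves of an empirical version of this variational problem.

Observing labels only after positive decisions is known as apple tasting \citep{helmbold2000}. For a policy class of VC dimension $d$, general contextual bandit algorithms attain regret $\sqrt{dT}$ up to a logarithmic factor \citep{beygelzimer2011}. \citet{chatterjee2021} study one-dimensional contexts in which each of two arms has a monotone reward. The difference of the rewards need not be monotone there, and the regret is $\tilde\Theta(T^{2/3})$. Like them, we eliminate contexts in epochs of doubling length. Like \citet{audibert2009}, we avoid a logarithm by reducing optimism as the sample size approaches the horizon.

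\section{Learning to Decide with AI Assistance}
\label{sec:model}

We begin by recalling the model of \citet{corvelo2026}. We then define the width of a distribution and show that it bounds the regret from below.

\subsection{AI-Assisted Decision Making under Full and Partial Feedback}

Let $\Hcal,\Bcal\subseteq[0,1]$ be Borel sets, finite or not. At each time step $t$, a triple $(h_t,b_t,y_t)$ is drawn independently of the past. The human and AI confidence $(h_t,b_t)$ have distribution $P$ on $\Hcal\times\Bcal$, and the label $y_t\in\{0,1\}$ equals $1$ with probability $\eta(h_t,b_t)$. The decision maker sees $(h_t,b_t)$, takes a possibly randomized decision $a_t\in\{0,1\}$, and receives utility $u(a_t,y_t)$. Under \emph{full feedback}, $y_t$ is then revealed. Under \emph{partial feedback}, it is revealed only if $a_t=1$. There is \emph{perfect alignment} if
\[
\eta(h,b)\le\eta(h',b')\quad\text{whenever } h\le h' \text{ and } b\le b'.
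\]
The utility function is known and satisfies $u_1:=u(1,1)-u(0,1)>0$ and $u_0:=u(0,0)-u(1,0)>0$. We write
\[
\Delta=u_0+u_1,\qquad \tau=u_0/\Delta,\qquad g=\eta-\tau,\qquad g_\pm=\max\{\pm g,0\}.
\]
Given $(h,b)$, the expected utility of decision $1$ minus that of decision $0$ is $\Delta\cdot g(h,b)$. The expected regret against the optimal decision policy is therefore
\begin{equation}\label{eq:regret}
\EE[R(T)]=\Delta\sum_{t=1}^T\EE\big[g_+(h_t,b_t)\,\II[a_t=0]+g_-(h_t,b_t)\,\II[a_t=1]\big].
\end{equation}
Throughout, $C$ denotes a universal constant whose value may change between occurrences.

\subsection{Complexity of Learning to Decide under a Given Distribution}

We draw the human confidence horizontally and the AI confidence vertically. A \emph{box} is a product of two intervals, which may be single points. A \emph{staircase} is a finite sequence of boxes, each lying strictly to the left of and strictly above the next. The human and the AI model rank the boxes of a staircase in opposite orders, so alignment imposes no relation between them.

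\begin{definition}
Let $f(s)=\min\{s,\sqrt s\}$. The width of $P$ at horizon $T$ is
\[
W_P(T)=\sup\Big\{\sum_{i=1}^k f\big(T\cdot P(Q_i)\big)\ \Big|\ k\ge1,\ Q_1,\dots,Q_k \text{ is a staircase}\Big\}.
\]
\end{definition}

Learning the right decision for a single group of probability $p$ costs regret of order $f(Tp)$. These costs add up along a staircase.\footnote{Proofs are collected in Appendix~\ref{app:proofs}.}

\begin{theorem}\label{th:lower}
For any $P$, any $T\ge1$ and any learner, which may know $P$ and $T$ and receive full feedback, there is a perfectly aligned $\eta$ such that $\EE[R(T)]\ge\frac{1}{16}\min\{u_0,u_1\}\cdot W_P(T)$.
\end{theorem}

The width is small unless the human and the AI model disagree systematically. We call $P$ \emph{affiliated}, or totally positive of order two \citep{karlin1980,milgrom1982}, if
\[
P(F\times G')\,P(F'\times G)\le P(F\times G)\,P(F'\times G')
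\]
for all intervals $F<F'$ and $G<G'$. Here $F<F'$ means that every element of $F$ is smaller than every element of $F'$. Independent confidences are affiliated. So are increasing functions of two jointly Gaussian signals with nonnegative correlation.

\begin{proposition}\label{prop:width}
For every $T\ge1$, the following hold.
\begin{enumerate}[label=\alph*)]
\item $\sqrt T\le W_P(T)\le\min\{T,\sqrt{|\Hcal|\cdot T},\sqrt{|\Bcal|\cdot T}\}$, and some $P$ attains the upper bound.
\item If $P$ is affiliated, then $W_P(T)=\sqrt T$.
\item If $P$ is a mixture of $\beta$ affiliated distributions, or has density at most $\beta$ with respect to an affiliated distribution, then $W_P(T)\le\sqrt{\beta T}$.
\end{enumerate}
\end{proposition}

If the two confidences are conditionally independent given the label, then c) applies with $\beta=2$.

\section{Learning to Decide with Optimal Regret under Perfect Alignment}
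\label{sec:learning}

We now show that Theorem~\ref{th:lower} is tight for every $P$. We first construct a rule that takes one decision from a batch of observations. We then use it as a subroutine under full and under partial feedback.

\subsection{A Decision Rule Based on Level Curves}
\label{sec:rule}

Under alignment, positive labels at lower confidence values are evidence for decision $1$, and negative labels at higher confidence values are evidence for decision $0$. The difficulty is to choose which of these labels to pool. A fixed neighborhood shape does not suit every $P$, and a search over all shapes incurs a cost for multiple testing. Our rule uses the observed confidence values to select five neighborhoods of each size on each side.

To break ties, we attach to each instance an independent tag $\omega$, uniform on $[0,1]$. We call $x=(h,b,\omega)$ a \emph{point} and write $\eta(x)=\eta(h,b)$ and $g(x)=g(h,b)$. The rule $\Dec_\lambda(x;\Dcal)$ takes a point $x$, a finite set $\Dcal$ of points $z$ with labels $Y_z$, and an integer $\lambda\ge0$ that controls optimism. Let $\Scal=\Dcal\cup\{x\}$ and $n=|\Scal|$.

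\xhdr{Step 1: ranks}
Place each point of $\Scal$ in a cell of the grid $\{1,\dots,n\}^2$. Its column is its rank in the lexicographic order of $(h,b,\omega)$, and its row is its rank in the lexicographic order of $(b,h,\omega)$. We identify points with their cells. We write $\preceq$ for the coordinatewise order on cells, and $\prec$ if the cells are also distinct. If $z\preceq z'$, then both confidences of $z$ are at most those of $z'$. Thus $g$ is nondecreasing in $\preceq$ under perfect alignment.

\xhdr{Step 2: level curves}
Let $N(Q)$ be the number of points in a box $Q$ of cells. For $0\le i,j\le n$, let $\psi(i,j)$ be the maximum of $\sum_r\sqrt{N(Q_r)}$ over staircases inside $(0,i]\times(j,n]$, with $\psi(i,j)=0$ if this region is empty. The \emph{empirical width} is $\Wh(\Scal)=\psi(n,0)$. To a box $Q=(i,i']\times(j,j']$, and in particular to a single cell, assign the real interval
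\[
I(Q)=\big[\psi(i,j'),\ \psi(i',j)\big).
\]
The \emph{level} $\phi(z)$ of a point $z$ is the left endpoint of $I(z)$. The \emph{level curve} $\Gamma(\theta)$ is the set of cells $c$ with $\theta\in I(c)$. It is totally ordered by $\preceq$ (Lemma~\ref{lem:intervals}).

\xhdr{Step 3: test sets}
For each integer $\ell\ge0$ and each $k\in\{-2,-1,0,1,2\}$, let $\theta=\phi(x)+k2^\ell$.
\begin{itemize}
\item Take the highest cell $c\in\Gamma(\theta)$ such that $\{z\in\Scal: c\preceq z\prec x\}$ has at least $4^\ell$ points. Let $L_{\ell,k}(x)$ consist of the $4^\ell$ rightmost of them.
\item Take the lowest cell $c\in\Gamma(\theta)$ such that $\{z\in\Scal: x\prec z\preceq c\}$ has at least $4^\ell$ points. Let $U_{\ell,k}(x)$ consist of the $4^\ell$ leftmost of them.
\end{itemize}
If there is no such cell, the test set is undefined and is left out of all maxima below.

\xhdr{Step 4: scores}
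Compute
\begin{align*}
s_1(x)&=\max\Big\{0,\ \max_{\ell,k}\Big(\ell+2^{-\ell}\sum_{z\in L_{\ell,k}(x)}(Y_z-\tau)\Big)\Big\},\\
s_0(x)&=\max\Big\{0,\ \max_{\ell,k}\Big(\ell+2^{-\ell}\sum_{z\in U_{\ell,k}(x)}(\tau-Y_z)\Big)\Big\},
\end{align*}
and return $\Dec_\lambda(x;\Dcal)=\II[s_1(x)+\lambda\ge s_0(x)]$.

\medskip
The bonus $\ell$ rewards large test sets. If $g$ averages to about zero on a large set below $x$, then $g(x)$ cannot be very negative, so decision $1$ is nearly harmless even without significant evidence in its favor. The next theorem bounds the two kinds of error separately.

\begin{theorem}\label{th:rule}
Assume perfect alignment. Let $\Scal$ be a fixed finite set of points with distinct tags and independent labels $Y_z\sim\mathrm{Bernoulli}(\eta(z))$. For an integer $\lambda\ge0$, let $a(x)=\Dec_\lambda(x;\Scal\setminus\{x\})$. Then
\begin{align}
\sum_{x\in\Scal}g_+(x)\Pr(a(x)=0)&\le C\,2^{-\lambda}\,\Wh(\Scal),\label{eq:fn}\\
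\sum_{x\in\Scal}g_-(x)\Pr(a(x)=1)&\le C\,(1+\lambda)^2\,\Wh(\Scal).\label{eq:fp}
\end{align}
\end{theorem}

The proof groups the points on which the rule is likely to err by the order of magnitude of $g$. Bounding each group separately would lose a logarithm. Instead, we show that any large cluster in one group creates an interval of levels in which points with much larger $g$ are likely to be decided correctly. These intervals have bounded overlap and lie in $[0,\Wh(\Scal))$, which bounds all groups at once.

\subsection{An Optimal Algorithm under Full Feedback}

Algorithm~\ref{alg:full} applies the rule, without optimism, to all past observations.

\begin{algorithm}[ht]
\caption{Learning along Level Curves under Full Feedback}\label{alg:full}
\begin{algorithmic}
\State $\Dcal\gets\emptyset$
\For{$t=1,2,\dots$}
\State Observe $(h_t,b_t)$ and draw a tag to form $x_t$
\State Take decision $a_t=\Dec_0(x_t;\Dcal)$
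\State Observe $y_t$ and add $x_t$ with label $y_t$ to $\Dcal$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:full}
Under perfect alignment and full feedback, Algorithm~\ref{alg:full} satisfies $\EE[R(T)]\le C\Delta\cdot W_P(T)$ for every $P$ and every $T\ge1$.
\end{theorem}

The proof has two ingredients. First, the current point is exchangeable with the past ones, so Theorem~\ref{th:rule} bounds the regret of step $t$ by the empirical width divided by $t$. This is the leave-one-out argument of \citet{haussler1994}. Second, the expected empirical width of $t$ points is $\Ocal(W_P(t))$ (Lemma~\ref{lem:empirical}).

\subsection{An Optimal Algorithm under Partial Feedback}

Under partial feedback, deciding $0$ on a set of points also stops the supply of labels from that set. Algorithm~\ref{alg:partial} runs in phases, each made of epochs of doubling length. Within a phase, it decides $1$ on a point until the data of some epoch reject that point. Early epochs use more optimism, because a wrong rejection lasts for the rest of the phase.

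\begin{algorithm}[ht]
\caption{Learning along Level Curves under Partial Feedback}\label{alg:partial}
\begin{algorithmic}
\For{phase $q=1,2,\dots$}
\For{epoch $i=0,\dots,q-1$}
\State $\Dcal_i\gets\emptyset$
\For{each of the next $2^i$ time steps $t$}
\State Observe $(h_t,b_t)$ and draw a tag to form $x_t$
\If{$\Dec_{q-i'}(x_t;\Dcal_{i'})=1$ for all $0\le i'<i$}
\State Take decision $a_t=1$, observe $y_t$, and add $x_t$ with label $y_t$ to $\Dcal_i$
\Else
\State Take decision $a_t=0$
\EndIf
\EndFor
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:partial}
Under perfect alignment and partial feedback, Algorithm~\ref{alg:partial} satisfies $\EE[R(T)]\le C\Delta\cdot W_P(T)$ for every $P$ and every $T\ge1$.
\end{theorem}

The proof rests on the asymmetry in Theorem~\ref{th:rule}. Optimism reduces the cost of wrong rejections exponentially, while it increases the cost of wrong acceptances only quadratically.

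Combining Theorems~\ref{th:lower}, \ref{th:full} and~\ref{th:partial} with Proposition~\ref{prop:width} gives the following.

\begin{corollary}\label{cor:rates}
Assume perfect alignment and either full or partial feedback. The following hold with constants that depend only on $u_0$ and $u_1$.
\begin{enumerate}[label=\alph*)]
\item For every $P$, the minimax regret over $\eta$ is $\Theta(W_P(T))$, whether or not the learner knows $P$.
\item If the two confidences are independent, affiliated, or conditionally independent given the label, our algorithms have regret $\Ocal(\sqrt T)$.
\item The minimax regret over both $P$ and $\eta$ is $\Theta(\min\{T,\sqrt{|\Hcal|\cdot T},\sqrt{|\Bcal|\cdot T}\})$.
\end{enumerate}
\end{corollary}

The rate in b) requires sharing labels across human confidence values. The next result applies, in particular, to the algorithm of \citet{corvelo2026}.

\begin{proposition}\label{prop:separate}
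Let the human confidence be uniform on $\Hcal$, with $|\Hcal|\le T$, and independent of the AI confidence. Suppose that a learner's decision $a_t$ does not depend on the labels $y_{t'}$ with $h_{t'}\ne h_t$. Then $\EE[R(T)]\ge\frac1{16}\min\{u_0,u_1\}\sqrt{|\Hcal|\cdot T}$ for some constant, and hence perfectly aligned, $\eta$.
\end{proposition}

\xhdr{Remark on the $\Ocal(\sqrt{T\log T})$ bound}
The second upper bound of \citet{corvelo2026} is stated for $\sqrt{|\Hcal|}<c\log T$. For any $c>0$ and $|\Hcal|=|\Bcal|=\lfloor(c\log T)^2/2\rfloor$, Corollary~\ref{cor:rates}c) gives a lower bound of order $\sqrt T\log T$. Their bound therefore cannot hold uniformly over the stated range; the last step of its proof absorbs a factor that depends on $|\Hcal|$. A bound free of $|\Hcal|$ and $|\Bcal|$ needs a condition on $P$, and Corollary~\ref{cor:rates}a) gives the exact one.

\xhdr{Remark on running time}
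For $i'>0$ and $j<n$, we have
\[
\psi(i',j)=\max_{i<i',\,j'>j}\Big\{\psi(i,j')+\sqrt{N\big((i,i']\times(j,j']\big)}\Big\},
\]
because the last box of a staircase can be extended to the lower right corner of the region. One call of the rule thus takes $\Ocal(n^4)$ arithmetic operations, regardless of $|\Hcal|$ and $|\Bcal|$.

\section{Discussion and Limitations}
\label{sec:discussion}

We now describe what our results leave open and what they suggest for practice.

\xhdr{Constants}
We have not optimized the constant in the upper bounds, and the one our proof yields is large. The ratio between our upper and lower bounds also grows with $\Delta/\min\{u_0,u_1\}$. We have run no experiments, and simpler algorithms may well do better with a few confidence values and a short horizon.

\xhdr{Decision making setting}
We assume independent and identically distributed instances and a single AI model. Our construction is planar: it uses that two incomparable cells form a staircase. Whether a similar constant-factor characterization holds with three or more confidence values is left open.

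\xhdr{Broader impact}
The width depends only on the confidence values and not on the labels. It therefore describes, before any outcome is observed, how hard an aligned AI model can be to learn to use. By Proposition~\ref{prop:width}, finer confidence scales do not raise the order of the minimax regret as long as the two confidences are affiliated. These statements concern an ideal learner and need not describe how people learn.

\section{Conclusions}

For every distribution of confidence values, the regret of learning to decide under perfect alignment is determined, up to constants, by its width. Monotonicity in the human confidence can remove all dependence on the number of confidence values, and seeing labels only after positive decisions costs at most a constant factor.

\appendix

\section{Proofs}
\label{app:proofs}

A subset of the plane is an \emph{upper set} if it contains every point that dominates one of its points coordinatewise. We use the following observation twice.

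\begin{lemma}\label{lem:upper}
Let $S$ be the union of a staircase and $A$ the smallest upper set containing $S$. Then $A\setminus S$ is an upper set.
\end{lemma}
\begin{proof}
Suppose that $z\in A\setminus S$ and $z\le z'$ with $z'\in S$. There is $z''\in S$ with $z''\le z\le z'$. Points of different boxes are incomparable, so $z''$ and $z'$ lie in the same box. Then so does $z$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lower} and Proposition~\ref{prop:separate}}

We use Assouad's method. Let $\kappa=\min\{\tau,1-\tau\}$, so that $\Delta\kappa=\min\{u_0,u_1\}$. For $p\in(0,1]$, let $\epsilon(p)=\frac\kappa4\min\{1,(Tp)^{-1/2}\}$. Write $\mathrm{kl}$ for the KL divergence between Bernoulli distributions. Bounding it by the $\chi^2$ divergence, we get, for $\epsilon=\epsilon(p)$,
\begin{equation}\label{eq:kl}
Tp\cdot\mathrm{kl}(\tau+\epsilon,\tau-\epsilon)\le\frac{4Tp\,\epsilon^2}{(\tau-\epsilon)(1-\tau+\epsilon)}\le\frac{\kappa^2/4}{3\kappa/8}\le\frac13 .
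\end{equation}
By Pinsker's inequality, any test between two equally likely hypotheses with KL divergence at most $1/3$ errs with probability at least $(1-\sqrt{1/6})/2>0.29$.

Fix a staircase $Q_1,\dots,Q_k$ with $p_i=P(Q_i)>0$, and let $S$ and $A$ be as in Lemma~\ref{lem:upper}. For $\sigma\in\{-1,1\}^k$, let $\eta_\sigma$ equal $0$ outside $A$, equal $\tau+\sigma_i\epsilon(p_i)$ on $Q_i$, and equal $1$ on $A\setminus S$. Both $A$ and $A\setminus S$ are upper sets, and different boxes are incomparable. Hence $\eta_\sigma$ is perfectly aligned.

Draw $\sigma$ uniformly at random. Condition on $(h_t,b_t)\in Q_i$ and on all signs other than $\sigma_i$. By Eq.~\ref{eq:kl}, the two possible laws of everything the learner has seen at time $t$ have KL divergence at most $1/3$. So $a_t$ is suboptimal with probability at least $0.29$. The regret, averaged over $\sigma$, is therefore at least
\[
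0.29\,\Delta\sum_i Tp_i\,\epsilon(p_i)=\frac{0.29}{4}\min\{u_0,u_1\}\sum_i f(Tp_i).
\]
Since $0.29/4>1/16$, a nearly optimal staircase proves Theorem~\ref{th:lower}.

For Proposition~\ref{prop:separate}, let $p=1/|\Hcal|$ and $\eta\equiv\tau+\sigma\epsilon(p)$ for one uniform sign $\sigma$. Given $h_t=h$, the decision depends only on the confidence values, the labels observed at $h$, and the learner's own randomness. Eq.~\ref{eq:kl} again bounds the KL divergence by $1/3$. The average regret is thus at least $0.29\,\Delta T\epsilon(p)\ge\frac1{16}\min\{u_0,u_1\}\sqrt{|\Hcal|\cdot T}$. \qed

\subsection{Proof of Proposition~\ref{prop:width}}

a) The single box $[0,1]^2$ gives the lower bound. Let $m=\min\{|\Hcal|,|\Bcal|\}$. At most $m$ boxes of a staircase have positive probability, so the Cauchy--Schwarz inequality gives $W_P(T)\le\sqrt{mT}$. Since $f(s)\le s$, we also have $W_P(T)\le T$. The uniform distribution on $\min\{m,T\}$ pairwise incomparable elements of $\Hcal\times\Bcal$ attains the smaller of these two bounds.

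b) Let $(F_i\times G_i)_i$ be a staircase and $p_{ij}=P(F_i\times G_j)$. Affiliation gives $p_{ii}p_{jj}\le p_{ij}p_{ji}$. The boxes $F_i\times G_j$ are disjoint, so
\[
\Big(\sum_i\sqrt{p_{ii}}\Big)^2\le\sum_{i,j}\sqrt{p_{ij}p_{ji}}\le\sum_{i,j}\frac{p_{ij}+p_{ji}}2\le1 .
\]
The claim follows from $f(s)\le\sqrt s$ and a).

c) Let $P=\sum_{r=1}^\beta\pi_rP_r$ with each $P_r$ affiliated. The display above gives, for any staircase,
\[
\sum_i\sqrt{P(Q_i)}\le\sum_r\sqrt{\pi_r}\sum_i\sqrt{P_r(Q_i)}\le\sum_r\sqrt{\pi_r}\le\sqrt\beta .
\]
If instead $P\le\beta P_1$ with $P_1$ affiliated, then $\sum_i\sqrt{P(Q_i)}\le\sqrt\beta\sum_i\sqrt{P_1(Q_i)}\le\sqrt\beta$. \qed

\subsection{Proof of Theorem~\ref{th:rule}}
\label{app:rule}

Steps 1 and 2 of the rule depend only on $\Scal$, and not on which point is being decided. Steps 1 to 3 do not use labels. We write $\Wh=\Wh(\Scal)$ and assume that $\Scal$ is nonempty, so that $\Wh\ge1$.

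We first record the properties of the intervals $I(Q)$. We then show that a cluster of points with similar levels supplies test sets to other points, and use this to bound the total weight of the points that lack a good test set. Labels enter only in the last step.

\begin{lemma}\label{lem:intervals}
For boxes $Q,Q'$ of cells, the following hold.
\begin{enumerate}[label=\alph*)]
\item $I(Q)\subseteq[0,\Wh)$, and $I(Q)$ has length at least $\sqrt{N(Q)}$. In particular, $\phi(z)\in I(z)$ for all $z\in\Scal$.
\item $I(Q)$ is the union of the intervals $I(c)$ over the cells $c\in Q$.
\item If $Q,Q'$ is a staircase, then $I(Q)<I(Q')$. Consequently, each $\Gamma(\theta)$ is totally ordered by $\preceq$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $\psi(i,j)$ is nondecreasing in $i$ and nonincreasing in $j$. Let $Q=(i,i']\times(j,j']$.

a) Appending $Q$ to a staircase that attains $\psi(i,j')$ gives $\psi(i',j)\ge\psi(i,j')+\sqrt{N(Q)}$.

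b) Monotonicity of $\psi$ gives $I(c)\subseteq I(Q)$ for $c\in Q$. Conversely, let $\theta\in I(Q)$. Walk in unit steps from $(i,j')$ to $(i',j')$ and then to $(i',j)$. In some step, $\psi$ passes from a value at most $\theta$ to a value larger than $\theta$. This step is a side of a cell $c\in Q$, and monotonicity gives $\theta\in I(c)$.

c) The lower right corner of $Q$ is weakly to the left of and weakly above the upper left corner of $Q'$. Monotonicity gives $I(Q)<I(Q')$. Two incomparable cells form a staircase, so their intervals are disjoint.
\end{proof}

\begin{lemma}\label{lem:cluster}
Let $w=2^\ell$ for an integer $\ell\ge0$, and let $J=[\theta_0,\theta_0+w)$. Let $S\subseteq\Scal$ consist of at least $225w^2$ points with levels in $J$. Then there are points $z_-,z_+\in S$ and a half-open interval $K\subseteq[0,\Wh)$ of length $w$, containing the level of some point of $S$, with the following property. Let $x\in\Scal$ satisfy
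\[
x=z_+,\qquad\text{or}\qquad \phi(x)\in K\ \text{ and }\ x\not\preceq z_+ .
\]
Then, for some $k$, the set $L_{\ell,k}(x)$ is defined and all its points $z$ satisfy $z\succeq z_-$.
\end{lemma}
\begin{proof}
Discard points so that $|S|=225w^2$. Every row and column contains at most one point of $S$. We can therefore cut the grid into $9$ vertical strips, and also into $9$ horizontal strips, with $25w^2$ points of $S$ in each strip. Call one of the resulting $81$ boxes \emph{rich} if it contains at least $w^2$ points of $S$.

There are $9$ rich boxes no two of which share a strip. Otherwise, by Hall's theorem, there are $r$ vertical and $10-r$ horizontal strips, with $1\le r\le9$, none of whose $r(10-r)\le25$ common boxes is rich. These boxes contain fewer than $25w^2$ points of $S$. However, the $r$ vertical strips contain $25rw^2$ points of $S$, and at most $25(r-1)w^2$ of them lie in the other $r-1$ horizontal strips. This is a contradiction.

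No three rich boxes $Q,Q',Q''$ form a staircase. Otherwise, by Lemma~\ref{lem:intervals}, the interval $I(Q')$, of length at least $w$, would lie between the level of a point of $S\cap Q$ and the level of a point of $S\cap Q''$. This is impossible, since both levels lie in $J$.

By the Erd\H{o}s--Szekeres theorem, a permutation of length $9$ with no decreasing subsequence of length $3$ has an increasing subsequence of length $5$. So there are rich boxes $Q_1,\dots,Q_5$, each strictly to the right of and above the previous one. Choose $z_-\in S\cap Q_1$ and $z_+\in S\cap Q_5$. By Lemma~\ref{lem:intervals}a) and b), we can choose half-open intervals $K'\subseteq I(Q_2)$ and $K\subseteq I(Q_4)$ of length $w$, each containing the level of a point of $S$. Both meet $J$, so
\[
J\cup K\cup K'\subseteq(\theta_0-w,\ \theta_0+2w).
\]

Let $x$ be as in the statement. We claim that $z\prec x$ for all $z\in Q_3$. This is clear if $x=z_+$. Otherwise $\phi(x)\in I(Q_4)$, so $\Gamma(\phi(x))$ contains a cell $c\in Q_4$. It also contains $x$, so $x$ and $c$ are comparable. Since $c\preceq z_+$ and $x\not\preceq z_+$, we get $c\preceq x$, which proves the claim.

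There is an integer $k$ with $\theta:=\phi(x)+kw\in K'$, and the last display gives $|k|\le2$. As $\theta\in I(Q_2)$, there is a cell $c'\in Q_2\cap\Gamma(\theta)$. All points $z$ in $Q_3$, of which there are at least $w^2=4^\ell$, satisfy $c'\preceq z\prec x$. Hence $L_{\ell,k}(x)$ is defined, and the cell $c^*$ selected in Step 3 satisfies $c^*\succeq c'\succeq z_-$.
\end{proof}

From now on, let $\gamma:\Scal\to\mathbb R$ be nondecreasing in $\preceq$ and satisfy $\gamma\le g$. For Theorem~\ref{th:rule} we will take $\gamma=g$; the general case is needed in Appendix~\ref{app:imperfect}. If $\gamma(x)>0$, let $j(x)\ge0$ be the integer with $2^{-j(x)-1}<\gamma(x)\le2^{-j(x)}$, and define the \emph{margin}
\begin{equation}\label{eq:margin}
V(x)=\max\Big\{0,\ \max_{\ell,k}\Big(\ell+2^{-\ell}\sum_{z\in L_{\ell,k}(x)}\gamma(z)\Big)\Big\}-j(x).
\end{equation}
For an integer $v$, let $\rho(v)=2^v$ if $v\le0$ and $\rho(v)=v^2$ if $v\ge1$. The next lemma is the core of the proof. It follows the pattern of packing arguments for porous sets in geometric measure theory.

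\begin{lemma}\label{lem:packing}
For every integer $v$,
\[
M(v):=\sum_{x\,:\,\gamma(x)>0,\ V(x)<v}\gamma(x)\le C\rho(v)\,\Wh .
\]
\end{lemma}
\begin{proof}
Let $\Scal_j=\{x:\gamma(x)>0,\ V(x)<v,\ j(x)=j\}$. A \emph{dyadic interval} is an interval $[m2^\ell,(m+1)2^\ell)$ with integers $m,\ell\ge0$. Call it \emph{$j$-heavy} if it contains the levels of at least $225\cdot4^\ell$ points of $\Scal_j$.

\emph{Points outside heavy intervals.} Consider the points of $\Scal_j$ whose levels lie in no $j$-heavy interval. Each unit dyadic interval contains the levels of fewer than $225$ of them, so there are at most $225\lceil\Wh\rceil\le450\Wh$ in total. Since $V(x)\ge-j(x)$, the set $\Scal_j$ is empty unless $j>-v$. These points thus contribute to $M(v)$ at most
\begin{equation}\label{eq:light}
450\,\Wh\sum_{j\ge\max\{0,1-v\}}2^{-j}\le900\,\rho(v)\,\Wh .
\end{equation}

\emph{Points inside heavy intervals.} Every other point of $\Scal_j$ has its level in a maximal $j$-heavy interval $J$. The dyadic parent of $J$ is not $j$-heavy, so $J$ contains the levels of fewer than $900|J|^2$ points of $\Scal_j$. For an integer $d$, let $\mathcal J_d$ be the set of pairs $(j,J)$ such that $J$ is a maximal $j$-heavy interval of length $2^{j+d}$. These points contribute at most
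\begin{equation}\label{eq:heavy}
\sum_d\sum_{(j,J)\in\mathcal J_d}900|J|^2\,2^{-j}=900\sum_d2^d\sum_{(j,J)\in\mathcal J_d}|J| .
\end{equation}

Fix $(j,J)\in\mathcal J_d$. Apply Lemma~\ref{lem:cluster}, with $\ell=j+d$, to the points of $\Scal_j$ with levels in $J$. We obtain $z_-,z_+\in\Scal_j$ and an interval $K=K(j,J)$. On the test sets supplied by that lemma, $\gamma\ge\gamma(z_-)>2^{-j-1}$. Taking $x=z_+$ in Eq.~\ref{eq:margin} gives
\begin{equation}\label{eq:d}
d+2^{d-1}\le V(z_+)<v .
\end{equation}
In particular, $v-d\ge1$. Moreover,
\begin{equation}\label{eq:hole}
K(j,J)\text{ contains no level of a point of }\Scal_{j'}\text{ with } j'\le j-(v-d).
\end{equation}
Indeed, suppose that $x\in\Scal_{j'}$ is such a point. Since $j'<j$, we have $\gamma(x)>2^{-j}\ge\gamma(z_+)$, and so $x\not\preceq z_+$. Lemma~\ref{lem:cluster} then gives $V(x)\ge\ell-j'\ge v$, which contradicts $x\in\Scal_{j'}$.

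\emph{Bounded overlap.} Let $K^\circ(j,J)$ be the middle half of $K(j,J)$. Suppose that $(j,J),(j',J')\in\mathcal J_d$ satisfy $j'\le j-2(v-d)$. Then $j'\le j-2$, so $|K(j',J')|\le|K(j,J)|/4$. If $K^\circ(j',J')$ met $K^\circ(j,J)$, we would therefore have $K(j',J')\subseteq K(j,J)$. This contradicts Eq.~\ref{eq:hole}, because $K(j',J')$ contains the level of a point of $\Scal_{j'}$.

Hence, for fixed $d$, a real number lies in intervals $K^\circ(j,J)$ for at most $2(v-d)$ values of $j$. For each $j$, it does so for at most three intervals $J$, because $K(j,J)$ meets $J$ and has the same length. All these intervals lie in $[0,\Wh)$, so
\[
\sum_{(j,J)\in\mathcal J_d}|J|=2\sum_{(j,J)\in\mathcal J_d}|K^\circ(j,J)|\le12(v-d)\,\Wh .
\]

It remains to sum $2^d(v-d)$ over the integers $d$ allowed by Eq.~\ref{eq:d}. If $v\le0$, the sum is at most $\sum_{i\ge1}i2^{v-i}=2\cdot2^v$. If $v\ge1$, the terms with $d<0$ add up to at most $v+2$. The terms with $d\ge0$ have $2^d<2v$ and add up to at most $4v^2$. In both cases the sum is at most $7\rho(v)$. Together with Eqs.~\ref{eq:light} and~\ref{eq:heavy}, this proves the lemma.
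\end{proof}

\begin{lemma}\label{lem:errors}
For every integer $r$,
\[
\sum_{x\,:\,\gamma(x)>0}\gamma(x)\Pr\big(s_1(x)\le s_0(x)+r\big)\le C\rho(r)\,\Wh .
\]
\end{lemma}
\begin{proof}
For a fixed set of $4^\ell$ points, let $\xi=2^{-\ell}\sum_z(Y_z-\eta(z))$. Hoeffding's lemma gives
\[
\EE[4^{\pm\xi}]\le e^{(\ln4)^2/8}<1.28 .
\]
Fix $x$ with $\gamma(x)>0$ and let $j=j(x)$. Every $z\in U_{\ell,k}(x)$ has $g(z)\ge\gamma(z)\ge\gamma(x)>2^{-j-1}$. Bounding the maximum in $s_0$ by a sum, we get
\[
\EE\big[4^{s_0(x)}\big]\le1+5\cdot1.28\sum_{\ell\ge0}4^{\ell-2^{\ell-j-1}}\le1+6.4\cdot4^j\sum_{d\in\mathbb Z}4^d\,2^{-2^d}\le21\cdot4^j ,
\]
since the last series is smaller than $3.1$. Keeping in $s_1$ only the term that attains the maximum in Eq.~\ref{eq:margin}, and using $g\ge\gamma$, we get
\[
\EE\big[4^{-s_1(x)}\big]\le1.28\cdot4^{-V(x)-j}.
\]
The two scores use disjoint sets of labels and are thus independent. By Markov's inequality,
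\[
\Pr\big(s_1(x)\le s_0(x)+r\big)\le27\cdot4^{\,r-V(x)} .
\]
Split the points according to whether $V(x)<r$ or $r+i\le V(x)<r+i+1$ for some integer $i\ge0$. The sum in the statement is then at most
\[
M(r)+27\sum_{i\ge0}4^{-i}M(r+i+1).
\]
Lemma~\ref{lem:packing} and the inequality $\rho(r+i)\le3\cdot2^i\rho(r)$, valid for all integers $i\ge0$, complete the proof.
\end{proof}

We can now prove Theorem~\ref{th:rule}. If $a(x)=0$, then $s_1(x)\le s_0(x)-\lambda$. So Eq.~\ref{eq:fn} follows from Lemma~\ref{lem:errors} with $\gamma=g$ and $r=-\lambda$.

For Eq.~\ref{eq:fp}, rotate the grid by half a turn, keeping each interval $I(Q)$ attached to its box and each level attached to its point. Replace $Y_z$, $\tau$ and $g$ by $1-Y_z$, $1-\tau$ and $-g$. This exchanges $L_{\ell,k}$ with $U_{\ell,k}$, and $s_1$ with $s_0$. The proofs of Lemmas~\ref{lem:cluster} to~\ref{lem:errors} use the intervals and levels only through Lemma~\ref{lem:intervals}. That lemma still holds, except that the inequality in c) is reversed. Its direction was never used: we needed only that level curves are totally ordered, and that the interval of the middle box of a three-box staircase lies between the other two. Lemma~\ref{lem:errors} therefore applies with $\gamma=-g$ and the scores exchanged. Since $a(x)=1$ means $s_0(x)\le s_1(x)+\lambda$, taking $r=\lambda$ gives Eq.~\ref{eq:fp}. \qed

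\subsection{Proof of Theorem~\ref{th:full}}

We need the following lemma, which is proven in Appendix~\ref{app:empirical}.

\begin{lemma}\label{lem:empirical}
If $\Scal$ consists of $n\ge1$ independent points with confidence values drawn from $P$, then $\EE[\Wh(\Scal)]\le102\,W_P(n)$.
\end{lemma}

For $\pi\in[0,1]$, we have $\pi f(s)\le f(\pi s)\le\sqrt\pi f(s)$. Hence
\begin{equation}\label{eq:scaling}
\frac nT\,W_P(T)\le W_P(n)\le\sqrt{\frac nT}\,W_P(T)\qquad\text{for }1\le n\le T .
\end{equation}

\begin{lemma}\label{lem:fresh}
Assume perfect alignment. Let $A$ be a fixed measurable set of points. Draw $n\ge0$ independent labeled points and let $\Dcal$ consist of those that fall in $A$. Let $X$ be a further independent point and $a=\Dec_\lambda(X;\Dcal)$. Then
\begin{align*}
\EE\big[g_+(X)\,\II[X\in A,\ a=0]\big]&\le C\,2^{-\lambda}\,\frac{W_P(n+1)}{n+1},\\
\EE\big[g_-(X)\,\II[X\in A,\ a=1]\big]&\le C\,(1+\lambda)^2\,\frac{W_P(n+1)}{n+1}.
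\end{align*}
\end{lemma}
\begin{proof}
Let $\Scal$ be the set of all $n+1$ points, with a label drawn for $X$ as well. By exchangeability, the first expectation equals
\[
\frac1{n+1}\,\EE\Big[\sum_{x\in\Scal\cap A}g_+(x)\,\II\big[\Dec_\lambda\big(x;(\Scal\cap A)\setminus\{x\}\big)=0\big]\Big].
\]
Given the points, the labels are independent, so Eq.~\ref{eq:fn} applies to $\Scal\cap A$. The empirical width of a set is the maximum of $\sum_i\sqrt{|S_i|}$ over sequences of nonempty subsets $S_i$, each lying to the left of and above the next. Hence $\Wh(\Scal\cap A)\le\Wh(\Scal)$, and Lemma~\ref{lem:empirical} gives the first bound. The second follows in the same way from Eq.~\ref{eq:fp}.
\end{proof}

At time step $t$, apply Lemma~\ref{lem:fresh} with $n=t-1$, $\lambda=0$ and $A$ the set of all points. By Eqs.~\ref{eq:regret} and~\ref{eq:scaling},
\[
\EE[R(T)]\le C\Delta\sum_{t=1}^T\frac{W_P(t)}t\le C\Delta\,W_P(T)\sum_{t=1}^T\frac1{\sqrt{tT}}\le2C\Delta\,W_P(T).
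\]
This proves Theorem~\ref{th:full}. \qed

\subsection{Proof of Theorem~\ref{th:partial}}

Each term in Eq.~\ref{eq:regret} is nonnegative, so we may let the last phase run to its end. Fix a phase $q$. Let $A_i$ be the set of points on which the algorithm decides $1$ during epoch $i$. Then $A_0$ contains all points and
\[
A_{i+1}=\{x\in A_i:\Dec_{q-i}(x;\Dcal_i)=1\}.
\]
The set $A_i$ is determined before epoch $i$, and $\Dcal_i$ consists of those of the $2^i$ points of that epoch that fall in $A_i$. We apply Lemma~\ref{lem:fresh} conditionally on the history before epoch $i$. By Eq.~\ref{eq:scaling}, $W_P(n)/n$ is nonincreasing in $n$. So, for a point $X$ drawn after epoch $i$,
\begin{align}
\EE\big[g_+(X)\,\II[X\in A_i\setminus A_{i+1}]\big]&\le C\,2^{-(q-i)}\,2^{-i}\,W_P(2^i)=C\,2^{-q}\,W_P(2^i),\label{eq:reject}\\
\EE\big[g_-(X)\,\II[X\in A_{i+1}]\big]&\le C\,(1+q-i)^2\,2^{-i}\,W_P(2^i).\label{eq:accept}
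\end{align}
If $a_t=0$, then $x_t\in A_i\setminus A_{i+1}$ for some earlier epoch $i$ of the phase. The phase has fewer than $2^q$ steps, so the cost in Eq.~\ref{eq:reject} is paid fewer than $2^q$ times. The cost in Eq.~\ref{eq:accept} is paid in the $2^{i+1}$ steps of epoch $i+1$. The single step of epoch $0$ has regret at most $\Delta$. The expected regret of the phase is thus at most
\[
\Delta+C\Delta\sum_{i=0}^{q-2}\big(1+2(1+q-i)^2\big)\,W_P(2^i).
\]
By Eq.~\ref{eq:scaling}, $W_P(2^i)\le2^{-(q-1-i)/2}\,W_P(2^{q-1})$, and $W_P(2^{q-1})\ge1$. So this regret is at most $C\Delta\,W_P(2^{q-1})$.

Phase $q-1$ has $2^{q-1}-1$ steps, so phase $q$ starts by time $T$ only if $2^{q-1}\le T$. Using Eq.~\ref{eq:scaling} once more,
\[
\EE[R(T)]\le C\Delta\,W_P(T)\sum_{q\,:\,2^{q-1}\le T}\sqrt{2^{q-1}/T}\le4C\Delta\,W_P(T).
\]
This proves Theorem~\ref{th:partial}. \qed

\subsection{Proof of Lemma~\ref{lem:empirical}}
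\label{app:empirical}

Write $W=W_P(n)\ge1$. We first pass to a distribution with atomless marginals. We then approximate all upper sets by $2^{\Ocal(W)}$ brackets, and finish with a maximal inequality.

\xhdr{Removing atoms}
Let $\le_1$ and $\le_2$ be the two lexicographic orders of Step 1, and let $X$ be a random point. Define $\Phi_r(x)=\Pr(X\le_rx)$ for $r=1,2$, and $\Phi=(\Phi_1,\Phi_2)$.

The variable $\Phi_r(X)$ has no atoms. Otherwise, since tags are almost surely distinct, three independent points would satisfy $X<_rX'<_rX''$ and $\Phi_r(X)=\Phi_r(X'')$ with positive probability. But given $X<_rX''$, the probability that $X'$ falls between them is at most $\Phi_r(X'')-\Phi_r(X)$.

It follows that $\Phi$ almost surely preserves the ranks of the sample. Thus $\Wh(\Scal)$ is the maximum of $\sum_i\sqrt{N(Q_i)}$ over staircases in $(0,1]^2$, where $N$ now counts the images of the sample points under $\Phi$.

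Let $\nu$ be $n$ times the law of $\Phi(X)$. Suppose that $\Phi(x)$ is strictly to the left of and above $\Phi(x')$. Then $x<_1x'$ and $x>_2x'$. The two orders agree on points that share a confidence value, so $h<h'$ and $b>b'$. Given a staircase in $(0,1]^2$, the smallest boxes that contain the confidence values of its nonempty preimages therefore form a staircase too. Hence
\begin{equation}\label{eq:nu}
\sum_if(\nu(Q_i))\le W\qquad\text{for every staircase }(Q_i)\text{ in }(0,1]^2 .
\end{equation}

\xhdr{Bracketing upper sets}
Given an upper set $A$ of $(0,1]^2$, we process boxes recursively, starting from the whole square. Let $Q=(\xi,\xi']\times(\zeta,\zeta']$ be the current box. If $\nu(Q)\le1$, mark $Q$ as \emph{uncertain} and stop. Otherwise, \emph{split} $Q$ as follows.

Choose $\xi^*$ so that the vertical line through it cuts $Q$ into two parts of equal mass. Choose $\zeta=\zeta_0<\dots<\zeta_q=\zeta'$, with $q=\lceil\nu(Q)\rceil$, cutting $Q$ into horizontal slabs of mass at most $1$. Both choices are possible because the marginals are atomless, and we make them by a rule that depends only on $Q$. Let $p$ be the smallest index in $\{1,\dots,q\}$ with $(\xi^*,\zeta_p)\in A$, or $p=q$ if there is none. Then:
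\begin{itemize}
\item the box $(\xi^*,\xi']\times(\zeta_p,\zeta']$ is contained in $A$, and we mark it as \emph{inside};
\item the box $(\xi,\xi^*]\times(\zeta,\zeta_{p-1}]$ is disjoint from $A$, and we discard it;
\item we mark the slab $(\xi,\xi']\times(\zeta_{p-1},\zeta_p]$ as uncertain;
\item we recurse on the two children $(\xi,\xi^*]\times(\zeta_p,\zeta']$ and $(\xi^*,\xi']\times(\zeta,\zeta_{p-1}]$, which may be empty.
\end{itemize}

Each child has at most half the mass of $Q$, and the first child lies strictly to the left of and above the second. Consider the split boxes with mass in $(2^m,2^{m+1}]$, for an integer $m\ge0$. None is an ancestor of another, so they form a staircase. By Eq.~\ref{eq:nu}, there are at most $2^{-m/2}W$ of them. In total, there are at most $3.5W$ splits, and hence at most $7W+1\le8W$ uncertain sets.

Let $A^-$ be the union of the inside boxes, and let $A^+$ be the union of $A^-$ and the uncertain sets. Then
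\[
A^-\subseteq A\subseteq A^+\qquad\text{and}\qquad\nu(A^+\setminus A^-)\le8W .
\]
At a box with mass in $(2^m,2^{m+1}]$, encode the index $p$ with $m+1$ bits, and list the indices in depth-first order. The indices read so far determine the next box to be split, or that none is left. This is thus a prefix-free code, and it determines $(A^-,A^+)$. Its length is at most $W\sum_{m\ge0}(m+1)2^{-m/2}\le12W$. So at most $2^{12W}$ different pairs $(A^-,A^+)$ arise.

\xhdr{Maximal inequality}
Let $\mathcal E$ be the family of sets $A_1^+\setminus A_2^-$, where $A_1$ and $A_2$ range over upper sets. This family is deterministic and has at most $2^{24W}$ members. Let
\[
Z=\max_{E\in\mathcal E}\big(N(E)-2\nu(E)\big).
\]
For each $E$, we have $\EE[e^{N(E)}]=(1+(e-1)\nu(E)/n)^n\le e^{2\nu(E)}$. Jensen's inequality then gives $\EE[Z]\le\ln|\mathcal E|\le17W$.

By Lemma~\ref{lem:upper}, the union $S$ of any staircase is a difference of two upper sets, as is the empty set. So $S$ is contained in some $E\in\mathcal E$ with $\nu(E)\le\nu(S)+16W$. Consequently,
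\begin{equation}\label{eq:offset}
N(S)-2\nu(S)\le Z+32W .
\end{equation}

Now take any staircase $(Q_i)$. If $N(Q_i)\le4\nu(Q_i)$, then, as $N(Q_i)$ is an integer,
\[
\sqrt{N(Q_i)}=f(N(Q_i))\le4f(\nu(Q_i)).
\]
By Eq.~\ref{eq:nu}, these boxes contribute at most $4W$. Every other box satisfies
\[
\sqrt{N(Q_i)}\le N(Q_i)\le2\big(N(Q_i)-2\nu(Q_i)\big).
\]
These boxes form a staircase, so by Eq.~\ref{eq:offset} they contribute at most $2Z+64W$. Hence $\EE[\Wh(\Scal)]\le4W+34W+64W=102W$. \qed

\section{Regret Bounds under Imperfect Alignment}
\label{app:imperfect}

In this section, we drop the assumption of perfect alignment. As in \citet{corvelo2026}, we measure its violation by the maximum alignment error
\[
\MAE=\sup_{h\le h',\,b\le b'}\big(\eta(h,b)-\eta(h',b')\big).
\]
The regret is still measured against the optimal decision policy, which need not be monotone. The algorithms are unchanged and do not know $\MAE$.

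\begin{theorem}
For every $P$, every $\eta$ and every $T\ge1$, Algorithm~\ref{alg:full} under full feedback and Algorithm~\ref{alg:partial} under partial feedback satisfy
\[
\EE[R(T)]\le C\Delta\cdot W_P(T)+\Delta\cdot\MAE\cdot T .
\]
\end{theorem}
\begin{proof}
On a finite set $\Scal$ of points, let $\gamma(x)=\min\{g(z):z\in\Scal,\ z\succeq x\}$. This function is nondecreasing and satisfies $g-\MAE\le\gamma\le g$. Lemma~\ref{lem:errors} does not require $g$ itself to be monotone. It therefore gives Eq.~\ref{eq:fn} with $\max\{g_+-\MAE,0\}$ in place of $g_+$. By the symmetry at the end of Appendix~\ref{app:rule}, Eq.~\ref{eq:fp} holds with $\max\{g_--\MAE,0\}$ in place of $g_-$.

The proofs of Theorems~\ref{th:full} and~\ref{th:partial} use alignment only through these two inequalities. They thus bound the right-hand side of Eq.~\ref{eq:regret}, after the same substitutions, by $C\Delta\cdot W_P(T)$. Undoing the substitutions adds at most $\Delta\cdot\MAE$ per time step.
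\end{proof}

\end{document}
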